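\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\e}{\varepsilon}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cov}{\operatorname{cov}}
\title{On blind recovery of sequences from subsequences:\\ the case of unknown points of spectrum degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The paper asks what the subsequence $\{x(mk)\}$ reveals about a sequence with $m$-braided spectrum degeneracy (arXiv:1803.07073), $m\ge2$, when the points of degeneracy are not known. The rate of degeneracy $\exp(-c|e^{i\omega}-e^{i\beta}|^{-q})$, a bound on the weighted energy, and a finite recovery window are fixed. For $q>1$, the shortest list of candidates that is guaranteed to contain an $\e$-approximation has length asymptotic to
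$\big(\pi^q(q-1)c^{-1}\log(1/\e)\big)^{(2m-2)/(q-1)}$,
and linear predictors attain this. The compact sets that occur, for some energy bound, as the set of all possible values on one strand of the braid are characterized by an entropy integral. For $q=1$, the largest Hausdorff dimension of the set of possible values is found. With $M$ unknown values on each strand, this set can have positive volume if and only if $c<\pi/(2M)$.
\end{abstract}

\section{Introduction}
This paper studies recovery of a sequence from one periodic subsequence when the location of its spectrum degeneracy is not disclosed.

A sequence whose Z-transform vanishes fast enough at one point of the unit circle is determined by its past \cite{D12}. In \cite{D18}, following \cite{D16,D18a}, Dokuchaev interlaced $2m-1$ such sequences. These strands share half-axes and are degenerate at different points $\beta_d$. The resulting ``braided'' sequences are dense in $\ell_2$ and can be recovered from the sample $\{x(mk)\}$. The recovery procedure uses the points $\beta_d$, and the construction works because one past has different futures at different points. This leads to our question: \emph{how many futures can one past have, and what is left of recoverability if the $\beta_d$ are unknown?}

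The closest result that we know is Theorem 5 of \cite{D23}. It shows that finitely many missing values of a signal with an unknown spectrum gap of measure at least $\Omega$ can be filled in at most $\lfloor2\pi/\Omega\rfloor$ ways, because different solutions cannot have overlapping gaps. This argument gives nothing for degeneracy at a point. Spectrum-blind sampling \cite{ME} also relies on gaps of positive measure, and the estimates of prediction errors for spectra with deep zeros in \cite{BGT,BKS} concern a known spectral density.

It turns out that the number of solutions can be uncountable, and that their set can be described precisely. For the order of degeneracy $q>1$ considered in \cite{D18}, we determine the sets of points at which one past can have pairwise different futures (Theorem \ref{ThMeagre}). For the same $q$ and a finite window, we find the asymptotics of the optimal list of candidates, with its constant (Theorem \ref{ThList}), and the compact sets of values that occur on a strand (Theorem \ref{ThSets}). At the critical order $q=1$ there is a threshold in the constant $c$ (Theorem \ref{ThCrit}), although with known $\beta_d$ recovery is unique for every $c>0$.

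The upper bounds use the classical Szeg\H{o}--Kolmogorov predictor built from an outer function; see \cite[Chapters II and IV]{G}. The examples extend the patching on finitely many disjoint gaps from \cite{D16} to Cantor sets of points, by a nearest-point extension of Whitney type. The counting of complementary intervals in Theorem \ref{ThSets} has a model in the description of sets of critical values of smooth functions \cite{BN,Y}, and the tree of nets in its proof is the usual chaining device. The series in the proof of Theorem \ref{ThMeagre} is in the spirit of Borel's series; see \cite{RS}.

\subsubsection*{Definitions and notation}
We identify $\T=\mathbb{R}/2\pi\Z$ with $(-\pi,\pi]$, and $\dist$ is the distance in $\T$. A capital letter denotes the trace of the Z-transform of the corresponding sequence from $\ell_2=\ell_2(\Z)$:
\[
X(\omega)=\sum_{k\in\Z}x(k)\zeta^k,\qquad \zeta=e^{-i\omega},\qquad
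\|X\|^2=\frac1{2\pi}\int_\T|X|^2d\omega=\|x\|^2_{\ell_2}.
\]
The transforms of sequences supported on $k\ge0$ form the Hardy space $\HH^2$; we also regard them as holomorphic functions of $\zeta$ in the unit disc. Sequences supported on $k\ge1$ give $\HH^2_0$. The bounded elements of these spaces form $\HH^\infty$ and $\HH_0^\infty$.

Fix $L>1$. For $q\ge1$ and $c>0$, let
\[
\varrho(t)=\max\Big\{1,\ \frac1L\exp\frac{c}{(2\sin(t/2))^q}\Big\},\quad 0<t\le\pi,
\qquad \varrho(t)=\varrho(\pi),\quad t>\pi,
\]
and let $\varrho_\beta(\omega)=\varrho(\dist(\omega,\beta))$. This is the weight of \cite{D18}. For $r>0$, put $R=\sqrt{r/2\pi}$ and
\[
\X_\beta(q,c,r)=\{x\in\ell_2:\ \|X\varrho_\beta\|\le R\},\qquad
\X_\beta=\bigcup_{q>1,\,c>0,\,r>0}\X_\beta(q,c,r).
\]
For a closed arc $J$ with length $\delta>0$ and midpoint $\tau$, let
\[
W_J(\omega)=\min_{\beta\in J}\varrho_\beta(\omega)=\varrho\big(\dist(\omega,\tau)+\delta/2\big),\qquad
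\Lambda(\delta)=\frac1{2\pi}\int_\T\log W_J\,d\omega .
\]
Note that $W_J\ge W_{J'}$ if $J\subset J'$. Since $\Lambda(\delta)=\pi^{-1}\int_0^\pi\log\varrho(t+\delta/2)\,dt$, we have, as $\delta\to0$,
\begin{equation}\label{Lam}
\Lambda(\delta)\sim\frac{c}{\pi(q-1)}\Big(\frac2\delta\Big)^{q-1}\quad(q>1),\qquad
\Lambda(\delta)=\frac c\pi\log\frac1\delta+O(1)\quad(q=1).
\end{equation}

An integer $M\ge1$ is fixed, and $[x]=[X]=(x(1),\dots,x(M))$. The spaces $\C^n$ carry the maximum norm $|\cdot|$. We write $\cov(S,\e)$ for the least number of closed balls of radius $\e$ that cover $S$, and $\Ind$ for an indicator function. Constants $C_M$ depend on $M$ only.

\section{Preliminary results: the futures of one past}
We start with prediction when the point of degeneracy is known approximately.

\begin{lemma}\label{LemPred}
Let $q\ge1$, $c>0$, $r>0$, and let $J$ be a closed arc of length $\delta>0$. There are kernels $\{h_{J,k}(s)\}_{s\le0}$, $k=1,\dots,M$, of $\ell_2$-norm at most $\varrho(\delta/2)$, such that
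\[
\Big|y(k)-\sum_{s\le0}h_{J,k}(s)y(s)\Big|\le\E(\delta):=C_MR\,(1+\Lambda(\delta))^{M-1}e^{-\Lambda(\delta)}
\]
for all $\beta\in J$ and all $y\in\X_\beta(q,c,r)$.
\end{lemma}

A \emph{past} is a square-summable sequence $\{u(k)\}_{k\le0}$. A \emph{continuation} of $u$ is any $y\in\ell_2$ that equals $u$ for $k\le0$. We have $\E(\delta)\to0$ as $\delta\to0$, for every $M$, and any two of our classes with the same $\beta$ lie in a third one. Hence a past has at most one continuation that is degenerate at a given $\beta$. We denote it by $y_\beta$.

\begin{theorem}\label{ThMeagre}
For a nonempty set $\Theta\subset\T$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some past has pairwise different continuations $y_\beta\in\X_\beta$, $\beta\in\Theta$.
\item[(ii)] The set $\Theta$ is meagre, i.e., a countable union of nowhere dense sets.
\end{enumerate}
\end{theorem}

In particular, one past can have its own predictable future at almost every point of $\T$, but not at every point of an arc.

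\section{The main results: blind recovery from a subsequence}
From now on, an integer $m\ge2$ is fixed. The first part of the next definition is Definition 3.2 of \cite{D18}, with the union taken over all positions of the points of degeneracy.

\begin{definition}\label{Def}
A sequence $x\in\ell_2$ belongs to $\PP_m(q,c,r)$ if there are pairwise different $\beta_d\in\T$ and strands $y_d\in\X_{\beta_d}(q,c,r)$, $|d|<m$, such that $y_0(k)=x(mk)$ for all $k$ and
\[
\begin{array}{lll}
y_d(k)=y_0(k)\ \ (k\le0),& y_d(k)=x(mk-d)\ \ (k\ge1),&\text{if }d>0,\\[2pt]
y_d(k)=y_0(k)\ \ (k\ge0),& y_d(k)=x(mk-d)\ \ (k\le-1),&\text{if }d<0.
\end{array}
\]
We call $y_0$ the sample of $x$, and $\mathbf{w}(x)=\{x(t):|t|<mM,\ t\notin m\Z\}\in\C^{(2m-2)M}$ its window. The ambiguity set of $v\in\ell_2$ and the list size are
\[
\A(v)=\{\mathbf{w}(x):\ x\in\PP_m(q,c,r)\text{ has the sample }v\},\qquad
\N(\e)=\sup_{v\in\ell_2}\cov(\A(v),\e).
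\]
\end{definition}

Thus $\N(\e)$ is the least length of a list, formed from the sample by any method, that always contains an $\e$-approximation of the window.

If the $\beta_d$ are prescribed, the sample determines $x$. The uniqueness in Corollary 3.4 of \cite{D18} has to be read in this sense. Indeed, if $V=-\zeta\Ind_{[0,1]}$, then both $V$ and $V+\zeta$ vanish on arcs, so either can serve as $Y_1$ while all other strands equal $v$.

\begin{theorem}\label{ThList}
Let $q>1$, $c>0$, $r>0$. Then
\[
\N(\e)\sim\Big(\frac{\pi^q(q-1)}{c}\,\log\frac1\e\Big)^{\frac{2m-2}{q-1}}\qquad\text{as }\e\to0 .
\]
\end{theorem}

The right-hand side does not depend on $M$, $r$ or $L$. The theorem shows that $\frac{2m-2}{q-1}\log_2\log(1/\e)+O(1)$ bits, supplied together with the sample, are necessary and sufficient for accuracy $\e$.

Next we describe the individual ambiguity sets. Let $\A_1(v)\subset\C^M$ be the projection of $\A(v)$ to the coordinates $[y_1]=(x(m-1),x(2m-1),\dots,x(Mm-1))$. The other strands with $d\ne0$ are symmetric to this one.

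\begin{theorem}\label{ThSets}
Let $q>1$ and $c>0$.
\begin{enumerate}
\item[(i)] For all $r>0$ and $v\in\ell_2$, the set $S=\A_1(v)$ satisfies
\begin{equation}\label{ent}
\int_1^\infty\cov\big(S,\exp(-t^{q-1})\big)\,\frac{dt}{t^2}<\infty .
\end{equation}
\item[(ii)] If a nonempty compact set $S\subset\C^M$ satisfies \eqref{ent}, then there is $v\in\ell_2$ such that $\A_1(v)=S$ for all sufficiently large $r$.
\end{enumerate}
\end{theorem}

For example, let $M=1$. The countable set $\{0,\frac12,\frac14,\frac18,\dots\}$ occurs if and only if $q<2$. For $\lambda>1$, the Cantor set $\{\sum_{j\ge1}\theta_j\exp(-\lambda^j):\theta_j\in\{0,1\}\}$ occurs if and only if $\lambda>2^{q-1}$.

\begin{corollary}\label{Cor}
Let $q>1$, $c>0$, $r>0$. For every fixed $v$, we have $\cov(\A(v),\e)=o(\N(\e))$ as $\e\to0$.
\end{corollary}

For $q>1$, all ambiguity sets have dimension zero by Theorem \ref{ThList}. This changes at the critical order.

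\begin{theorem}\label{ThCrit}
Let $q=1$, $c>0$, $r>0$.
\begin{enumerate}
\item[(i)] With $\dim$ denoting the Hausdorff dimension,
\[
\max_{v\in\ell_2}\dim\A(v)=\lim_{\e\to0}\frac{\log\N(\e)}{\log(1/\e)}=(2m-2)\min\Big\{2M,\frac\pi c\Big\}.
\]
\item[(ii)] If $c<\pi/(2M)$, then some $\A(v)$ has nonempty interior. If $c\ge\pi/(2M)$, then every $\A(v)$ has Lebesgue measure zero.
\end{enumerate}
\end{theorem}

\subsubsection*{Robustness of blind recovery}
The list in Theorem \ref{ThList} can be produced by linear maps that do not depend on the sample and that tolerate noise and truncation.

\begin{theorem}\label{ThRob}
Let $q\ge1$, $c>0$, $r>0$, and let $n\ge1$ be an integer. There are $n^{2m-2}$ bounded linear maps $\Phi_i:\ell_2\to\C^{(2m-2)M}$ and numbers $\Delta_N\to0$ $(N\to\infty)$ with the following property. For every $x\in\PP_m(q,c,r)$ with sample $v$ there is $i$ such that
\[
\big|\mathbf{w}(x)-\Phi_i\big((v+\xi)\Ind_{[-N,N]}\big)\big|\le\E(2\pi/n)+\varrho(\pi/n)\|\xi\|_{\ell_2}+\Delta_N
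\]
for all $\xi\in\ell_2$ and $N\ge1$. In particular, $\N(\e)\le n^{2m-2}$ if $\E(2\pi/n)\le\e$.
\end{theorem}

\section{Proofs}
The reflection $y(k)\mapsto\overline{y(-k)}$ replaces $Y$ by $\overline Y$ and preserves every class $\X_\beta(q,c,r)$. Hence estimates for the strands with $d>0$ also hold for those with $d<0$. Inequalities between functions on $\T$ are meant almost everywhere.

\subsubsection*{Outer functions and predicting kernels}
Let $W\ge1$ be a bounded measurable function, $\log W=\sum_kw_k\zeta^k$, and $\lambda=w_0$. The outer function
\[
O=\exp\Big(-\lambda-2\sum_{k\ge1}w_k\zeta^k\Big)
\]
satisfies $O,1/O\in\HH^\infty$ and $|O|=1/W$ on $\T$. Since $|w_k|\le\lambda$,
\begin{equation}\label{coef}
\text{the Taylor coefficients of $e^\lambda O$ and $e^{-\lambda}/O$ of order $<M$ are at most $C_M(1+\lambda)^{M-1}$}
\end{equation}
in modulus. For $W=W_J$ we write $O_J$.

\begin{lemma}\label{LemInt}
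For every $b\in\C^M$ there is $\Gamma\in\HH_0^\infty$ with $[\Gamma]=b$ and $|\Gamma|\le C_M(1+\lambda)^{M-1}e^\lambda|b|/W$.
\end{lemma}
\emph{Proof.} Let $Q$ be the Taylor polynomial of degree $M$ of $O^{-1}\sum_{k=1}^Mb_k\zeta^k$. Take $\Gamma=OQ$ and use \eqref{coef}. $\Box$

\begin{lemma}\label{LemUn}
Let $q\ge1$, and let $J$ be an arc of positive length with an endpoint $\beta$. If $G\in\HH^2$ and $\int_J|G|^2\varrho_\beta^2\,d\omega<\infty$, then $G=0$.
\end{lemma}
\emph{Proof.} We have $\int_J\log^+(|G|\varrho_\beta)<\infty$ and $\int_J\log\varrho_\beta=\infty$, so $\int_J\log|G|=-\infty$. But $\log|G|$ is integrable for every nonzero $G\in\HH^2$ \cite[Chapter II]{G}. $\Box$

\medskip
\emph{Proof of Lemma \ref{LemPred}.} Let $O=O_J$ and $E=Y/O$. Then $\|E\|=\|YW_J\|\le R$ and
\[
y(k)=\sum_{j=0}^{k-1}o(j)e(k-j)+\sum_{j\ge k}o(j)e(k-j).
\]
By \eqref{coef}, the first sum is at most $\E(\delta)$ in modulus. The second involves only $e(s)$ with $s\le0$. Multiplication by $1/O$ preserves $\HH_0^2$, so these values depend only on the past of $y$. Thus the second sum is a linear functional of the past. Its norm is at most $\|O\|\sup W_J\le\varrho(\delta/2)$. $\Box$

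\medskip
We record a consequence. Two points of a set $B\subset\mathbb{R}$ are \emph{$\delta$-linked} if they are joined by a finite monotone chain in $B$ with steps at most $\delta$. In a shortest chain, any two consecutive steps add up to more than $\delta$. Hence, within an interval of length $l\ge\delta$, at most $3l/\delta$ steps are needed. For a past $u$ and given $(q,c,r)$, let
\[
B(u)=\{\beta\in(-\pi,\pi]:\ u\text{ has a continuation }y_\beta\in\X_\beta(q,c,r)\}.
\]
The two ends of a step share a predictor from Lemma \ref{LemPred}. Therefore, for $\delta\le1$,
\begin{equation}\label{chain}
|[y_\beta]-[y_{\beta'}]|\le12\pi\,\E(\delta)/\delta\qquad\text{if $\beta,\beta'$ are $\delta$-linked in $B(u)$.}
\end{equation}

\emph{Proof of Theorem \ref{ThMeagre}.} Assume (i). The set $\Theta$ is the union of the sets
$\Theta_{ij}=\{\beta\in\Theta:y_\beta\in\X_\beta(1+1/i,1,j)\}$ over positive integers $i,j$. Suppose that $\Theta_{ij}$ is dense in an interval. Then any two of its points in this interval are $\delta$-linked for all $\delta$. By \eqref{Lam}, $\E(\delta)/\delta\to0$ when $q>1$. So \eqref{chain}, used for every $M$, shows that the two continuations coincide. This contradicts (i), and (ii) follows.

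Assume (ii), and fix $q>1$ and $c>0$. Let $\Theta\subset\bigcup_iK_i$, where $K_1\subset K_2\subset\dots$ are nonempty, compact and nowhere dense. By Baire's theorem, there is a dense sequence of different points $t_0,t_1,\dots$ outside $\bigcup_iK_i$. Identify $\T\setminus\{t_0\}$ with $(t_0,t_0+2\pi)$ and put
\[
f(\omega)=\sum_{i\ge1}\frac{2^{-i}}{\varrho(\dist(t_i,K_i))}\,\Ind_{\{\omega>t_i\}} .
\]
This function is bounded and strictly increasing. Let $\beta\in K_n$, and let $\omega$ be closer to $\beta$ than any of $t_0,\dots,t_{n-1}$ is. Every $t_i$ between $\beta$ and $\omega$ has $i\ge n$, so $\dist(t_i,K_i)\le\dist(\omega,\beta)$. Hence $|f(\omega)-f(\beta)|\le1/\varrho_\beta(\omega)$. It follows that $Y_\beta=\zeta\,(f-f(\beta))$ defines a sequence in $\X_\beta$. These sequences have the same past and pairwise different values at time $1$. $\Box$

\medskip
\emph{Proof of Theorem \ref{ThRob}.} Divide $\T$ into $n$ equal closed arcs. For each assignment of an arc $J$ to every $d\ne0$, estimate the $M$ values on the strand $d$ by the kernels $h_{J,k}$, reflected if $d<0$. This defines $n^{2m-2}$ linear maps of the sample. For some assignment, each $\beta_d$ lies in its arc. Lemma \ref{LemPred} then bounds the error by $\E(2\pi/n)$ and the contribution of the noise by $\varrho(\pi/n)\|\xi\|_{\ell_2}$. Since $\|v\|_{\ell_2}\le R$, truncation adds at most
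$\Delta_N=R\max_{J,k}(\sum_{s<-N}|h_{J,k}(s)|^2)^{1/2}$. For the last assertion, take $\xi=0$ and let $N\to\infty$. $\Box$

\subsubsection*{Special families of continuations}
Let $0<\eta\le1$, and let $B\subset[-\pi+\eta,\pi-\eta]$ be a nonempty compact set of measure zero. We call a family $\{G_\beta\}_{\beta\in B}\subset\HH_0^\infty$ \emph{$a$-admissible} if
\[
|G_\beta|\le a,\qquad|G_\beta-G_{\beta'}|\le a/W_{[\beta,\beta']}\quad(\beta<\beta').
\]
Put $B^*=B\cup\{\pi\}$ and $G_\pi=0$. Let $p(\omega)$ be the point of $B^*$ nearest to $\omega$, and let
\begin{equation}\label{Y}
Y(\omega)=-G_{p(\omega)}(\omega).
\end{equation}
The function $p$ is constant on each half of each complementary arc of $B^*$, and these countably many halves cover almost all of $\T$. So $Y$ is well defined, and $|Y|\le a$.

\begin{lemma}\label{LemGlue}
Let $\{G_\beta\}_{\beta\in B}$ be $a$-admissible.
\begin{enumerate}
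\item[(i)] We have $|Y+G_\beta|\le a\varrho(\eta/2)/\varrho_\beta$ for every $\beta\in B$.
\item[(ii)] If $3a\varrho(\eta/2)\le R$, then some $\A(v)$ contains the image of the set
\[
\big\{([G_{\beta_d}])_{0<|d|<m}:\ \beta_d\in B\text{ are pairwise different}\big\}
\]
under a real-affine isometry of $\C^{(2m-2)M}$.
\end{enumerate}
\end{lemma}
\emph{Proof.} (i) Let $\beta'=p(\omega)$; we may assume that $\beta'\ne\beta$. We have $|Y+G_\beta|=|G_\beta-G_{\beta'}|\le a$ at $\omega$, which suffices if $\dist(\omega,\beta)\ge\eta/2$. Otherwise, both $\beta$ and $\beta'$ are at distance less than $\eta/2$ from $\omega$. Then $\beta'\ne\pi$, and the interval $I$ with the ends $\beta,\beta'$ lies in the $\eta/2$-neighbourhood of $\omega$. Its point farthest from $\omega$ is $\beta$. So $W_I(\omega)=\varrho_\beta(\omega)$, and admissibility gives (i).

(ii) After multiplying all $G_\beta$ by one unimodular constant, we may assume that $y(0)$ is real. Let $U$ be the real-valued function whose sequence agrees with $y$ for $k\le0$. Then $\|U\|\le\sqrt2\,a$ and $F=Y-U\in\HH_0^2$. Let $J_0=\{\omega:\dist(\omega,\pi)<\eta/2\}$ and $V=U\Ind_{\T\setminus J_0}$. Then $\|V\varrho_\pi\|\le\sqrt2\,a\varrho(\eta/2)\le R$. For $\beta\in B$, we have $\varrho_\beta\le\varrho(\eta/2)$ on $J_0$ and $V+F+G_\beta=Y+G_\beta-U\Ind_{J_0}$. By (i),
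\[
\|(V+F+G_\beta)\varrho_\beta\|\le(1+\sqrt2)\,a\varrho(\eta/2)\le R .
\]
Since $V$ is real, the same bound holds for $V+\overline{F+G_\beta}$. Given pairwise different $\beta_d\in B$, $d\ne0$, set $\beta_0=\pi$ and
\[
Y_0=V,\qquad Y_d=V+F+G_{\beta_d}\quad(d>0),\qquad Y_d=V+\overline{F+G_{\beta_d}}\quad(d<0).
\]
These are the strands of a sequence in $\PP_m(q,c,r)$ with the sample $v$. Its window is obtained from $([G_{\beta_d}])_d$ by conjugating the blocks with $d<0$, reordering, and adding a fixed vector. $\Box$

\medskip
Infinite admissible families will come from trees. Consider a rooted tree in which every node has a child and every level $T_j$ is finite. Let $\delta_j>0$ satisfy
\begin{equation}\label{len}
\sum_{j\ge1}\delta_j\,\#T_j\le1 .
\end{equation}
A node $\nu\in T_j$, $j\ge1$, receives a closed interval $I_\nu$ of length $2\sum_{i\ge j}\delta_in_i(\nu)$. Here $n_i(\nu)$ is the number of its descendants in $T_i$, and $n_j(\nu)=1$. The intervals of the first level are placed side by side in $[-1,1]$. Each $I_\nu$ consists of a left margin $J_\nu$ of length $\delta_j$, the intervals of the children of $\nu$, and a right margin $J'_\nu$ of length $\delta_j$.

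The total length on level $j$ tends to zero. So $B=\bigcap_j\bigcup_{\nu\in T_j}I_\nu$ is a compact null set, and its points correspond bijectively to the infinite branches. We use it with $\eta=1$. Let $W_\nu=\max(W_{J_\nu},W_{J'_\nu})$ and $\lambda_\nu=\frac1{2\pi}\int_\T\log W_\nu\,d\omega$.

\begin{lemma}\label{LemTree}
Let vectors $b_\nu\in\C^M$ be such that, with the constant of Lemma \ref{LemInt},
\[
a=2C_M\sum_{j\ge1}\max_{\nu\in T_j}(1+\lambda_\nu)^{M-1}e^{\lambda_\nu}|b_\nu|<\infty .
\]
Then there is an $a$-admissible family on $B$ with $[G_\beta]=\sum_{\nu:\,\beta\in I_\nu}b_\nu$.
\end{lemma}
\emph{Proof.} Take $\Gamma_\nu$ from Lemma \ref{LemInt} for $W_\nu$ and $b_\nu$, and put $G_\beta=\sum_{\nu:\,\beta\in I_\nu}\Gamma_\nu$. The series converges uniformly, and $|G_\beta|\le a$. The difference $G_\beta-G_{\beta'}$ involves only the nodes for which $I_\nu$ contains exactly one of the points $\beta<\beta'$. There are at most two such nodes on each level. For each of them, $[\beta,\beta']$ contains $J_\nu$ or $J'_\nu$, so $W_\nu\ge W_{[\beta,\beta']}$. It remains to add the bounds for $|\Gamma_\nu|$. $\Box$

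\subsubsection*{The case where $q>1$}
\emph{Proof of Theorem \ref{ThList}.} Let $n_\e=(\pi^q(q-1)c^{-1}\log(1/\e))^{1/(q-1)}$. By \eqref{Lam}, for fixed $s>0$ and $\e\to0$,
\begin{equation}\label{scale}
2\pi/\delta\sim s\,n_\e\quad\text{implies}\quad\Lambda(\delta)\sim s^{q-1}\log(1/\e).
\end{equation}
If $s>1$ and $n=\lfloor sn_\e\rfloor$, then $\E(2\pi/n)\le\e$ for small $\e$. Theorem \ref{ThRob} gives $\N(\e)\le(sn_\e)^{2m-2}$.

Now let $0<s<1$ and $n=\lfloor sn_\e\rfloor$. Fix $\eta\in(0,1]$ with $s'=s\pi/(\pi-\eta)<1$, and let $a=R/(3\varrho(\eta/2))$. Let $B=\{\tau_1<\dots<\tau_n\}$ be the grid in $[-\pi+\eta,\pi-\eta]$ with the step $\delta=2(\pi-\eta)/(n-1)$, and put
\[
G_{\tau_j}=\frac an\,\zeta\sum_{i<j}O_{[\tau_i,\tau_{i+1}]} .
\]
This family is $a$-admissible by the monotonicity of $W_J$ in $J$. The first coordinate of $[G_{\tau_j}]$ is $(j-1)an^{-1}e^{-\Lambda(\delta)}$. Since $2\pi/\delta\sim s'n_\e$, \eqref{scale} gives $an^{-1}e^{-\Lambda(\delta)}>2\e$ for small $\e$. By Lemma \ref{LemGlue}(ii), some $\A(v)$ contains
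\[
n(n-1)\cdots(n-2m+3)\sim(sn_\e)^{2m-2}
\]
points at mutual distances greater than $2\e$. Letting $s\to1$ in both bounds proves the theorem. $\Box$

\medskip
\emph{Proof of Theorem \ref{ThSets}.} (i) Let $u$ be the past of $v$. Then $S\subset\{[y_\beta]:\beta\in B(u)\}$, and $S$ is bounded. Let $n(\delta)$ be the number of components of $(-\pi,\pi)\setminus B(u)$ of length at least $\delta$. The sum of all lengths is at most $2\pi$, so $\int_0^1n(\delta)\,d\delta\le2\pi$. Consecutive classes of $\delta$-linked points of $B(u)$ are separated by such a component, so there are at most $n(\delta)+1$ classes. By \eqref{chain},
\[
\cov\big(S,12\pi\E(\delta)/\delta\big)\le n(\delta)+1 .
\]
By \eqref{Lam}, there is $\sigma\in(0,1]$ such that $12\pi\E(\delta)/\delta\le\exp(-t^{q-1})$ for $\delta=\sigma/t$ and all large $t$. Since $\int_1^\infty n(\sigma/t)\,t^{-2}dt\le2\pi/\sigma$, we obtain \eqref{ent}.

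(ii) \emph{Step 1: a family with the prescribed values.} Let $\e_j=\exp(-2^{j(q-1)})$. By monotonicity, \eqref{ent} implies $\sum_j2^{-j}\cov(S,\e_j)<\infty$. Fix $s_0\in S$. Choose $\{s_0\}=S_0\subset S_1\subset\dots$ so that $S_j$, $j\ge1$, is a maximal subset of $S$ with mutual distances greater than $2\e_j$. Then $\#S_j\le\cov(S,\e_j)$, and every point of $S$ is within $2\e_j$ of $S_j$.

Let $T_j=S_j\times\{j\}$. The parent of $\nu=(s,j)$ is $(s',j-1)$, where $s'$ is a point of $S_{j-1}$ nearest to $s$; put $b_\nu=s-s'$. Each node $(s,j)$ has the child $(s,j+1)$, and $|b_\nu|\le2\e_{j-1}$ for $j\ge2$.

By \eqref{Lam}, we can fix $A$ so large that $2\Lambda(A2^{-j})\le\frac12\log(1/\e_{j-1})$ for all large $j$. Let $\delta_j=\min(\sigma,A2^{-j})$. By dominated convergence, \eqref{len} holds for small $\sigma>0$. Since $\lambda_\nu\le2\Lambda(\delta_j)$, the series in Lemma \ref{LemTree} converges, and we get an admissible family on a set $B\subset[-1,1]$. The map $\beta\mapsto s_0+[G_\beta]$ is continuous on $B$, because its series converges uniformly and has locally constant terms. Its values are limits of points of $S$, and they include the dense set $\bigcup_jS_j$. Hence
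\begin{equation}\label{onto}
\{s_0+[G_\beta]:\beta\in B\}=S .
\end{equation}

\emph{Step 2: the sample.} The function $Y$ in \eqref{Y} vanishes where $\dist(\omega,\pi)\le1$. Let $K=[\pi-1,\pi-\frac12]$, and let $P$ range over the polynomials in $\zeta^{-1}$. The linear map $P\mapsto[P\Ind_K]$ is onto $\C^M$. Otherwise, some nonzero $Q=\sum_{k=1}^M\alpha_k\zeta^k$ would be orthogonal to all $P\Ind_K$. Then $Q\Ind_K$ would be a nonzero element of $\HH_0^2$ vanishing on an arc, contrary to Lemma \ref{LemUn}. So we can choose $P$ such that $V=Y+P\Ind_K$ satisfies $[V]=s_0$.

The arc $K$ is at a positive distance from $B$. By Lemma \ref{LemGlue}(i), the norms $\|(V+G_\beta)\varrho_\beta\|$ are bounded uniformly in $\beta\in B$. Also, $V=0$ where $\dist(\omega,\pi)<\frac12$. Take $\beta_1\in B$ and $Y_1=V+G_{\beta_1}$. For $d\ne1$, take $Y_d=V$, with different points $\beta_d$ within $\frac14$ of $\pi$. By \eqref{onto}, $S\subset\A_1(v)$ for all large $r$.

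\emph{Step 3: there are no other values.} Let $G\in\HH_0^2$ and $\gamma\in\T$ satisfy $\|(V+G)\varrho_\gamma\|<\infty$. If $\gamma\in B$, then $G=G_\gamma$ by Lemma \ref{LemUn}. If $\gamma\notin B$, then on some arc with the endpoint $\gamma$ either $V=-G_\beta$ for one $\beta\in B^*$, or $V=P$. In the first case, Lemma \ref{LemUn} gives $G=G_\beta$. In the second, we apply it to $\zeta^n(P+G)$ with large $n$ and get $P+G=0$. The sequences of $P$ and $G$ have disjoint supports, so $G=0$. In all cases $[V+G]\in S$. Hence $\A_1(v)\subset S$. $\Box$

\medskip
\emph{Proof of Corollary \ref{Cor}.} By monotonicity, $t_0^{-1}\cov(S,\exp(-t_0^{q-1}))$ does not exceed the part of the integral \eqref{ent} over $[t_0,\infty)$. So $\cov(\A_1(v),\e)=o(n_\e)$. The same holds for each of the $2m-2$ strands with $d\ne0$, and $\A(v)$ lies in the product of these projections. Now apply Theorem \ref{ThList}. $\Box$

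\subsubsection*{The case where $q=1$}
\emph{Proof of Theorem \ref{ThCrit}.} Here constants $C$ depend on $c$, $L$, $M$ only. We put $D=2M$ and use that $c/t-\log L\le\log\varrho(t)\le C/t$ for $0<t\le\pi$.

\emph{Step 1: the upper bound in (i).} By \eqref{Lam}, $\E(2\pi/n)=n^{-c/\pi+o(1)}$. Theorem \ref{ThRob} gives $\N(\e)\le\e^{-(2m-2)\pi/c+o(1)}$. All $\A(v)$ lie in a ball of radius $R$, so also $\N(\e)=O(\e^{-(2m-2)D})$. The Hausdorff dimension does not exceed the lower box dimension. Hence (i) will follow from one example with $\dim\A(v)\ge(2m-2)\min\{D,\pi/c\}$.

\emph{Step 2: the examples.} Take the binary tree $T_j=\{0,1\}^j$ and $\delta_j=2^{-j-1}j^{-2}$. Then \eqref{len} holds, and $I_\nu$ has length at most $4j\delta_j$ for $\nu\in T_j$. Outside $I_\nu$ we have $W_\nu\le\varrho(\dist(\omega,I_\nu)+\delta_j/2)$, which contributes at most $\Lambda(\delta_j)$ to $\lambda_\nu$. The interval $I_\nu$ contributes at most
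\[
\frac1{2\pi}\int_{I_\nu}\big(\log W_{J_\nu}+\log W_{J'_\nu}\big)\,d\omega\le C\int_{\delta_j/2}^{4j\delta_j+\delta_j/2}\frac{dt}t=C\log(8j+1).
\]
By \eqref{Lam}, there is $\gamma\ge2$ such that
\[
(1+\lambda_\nu)^{M-1}e^{\lambda_\nu}\le C\,2^{jc/\pi}j^{\gamma-2},\qquad\nu\in T_j .
\]
Let $\mathbf e_1,\dots,\mathbf e_D$ be the standard basis of $\C^M$ over $\mathbb{R}$, with indices taken modulo $D$. For $\nu=(\theta_1,\dots,\theta_j)$, put
\[
b_\nu=\sigma\theta_j\kappa_j\mathbf e_j,\qquad
\kappa_j=\begin{cases}2^{-j/D},&c<\pi/D,\\ 2^{-jc/\pi}j^{-\gamma},&c\ge\pi/D.\end{cases}
\]
In both cases the series in Lemma \ref{LemTree} converges, and $3a\varrho(1/2)\le R$ for small $\sigma>0$. Fix $j_0$ with $2^{j_0}\ge2m-2$. Let the points $\beta_d\in B$, $d\ne0$, run over different intervals of level $j_0$; they are then automatically different. By Lemma \ref{LemGlue}(ii), some $\A(v)$ contains the image of $Z^{2m-2}$ under an affine isometry, where
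\[
Z=\Big\{\sigma\sum_{j>j_0}\theta_j\kappa_j\mathbf e_j:\ \theta_j\in\{0,1\}\Big\}.
\]
If $c<\pi/D$, then $\kappa_{j+D}=\kappa_j/2$, so $Z$ is a product of $D$ intervals of positive length. Thus $\A(v)$ has nonempty interior and full dimension.

If $c\ge\pi/D$, then $\kappa_{j+D}\le\frac12\kappa_j\,j/(j+D)$, and therefore
\[
\kappa_j-\sum_{i\ge1}\kappa_{j+iD}\ge\kappa_j-2\kappa_{j+D}\ge\frac{\kappa_j}{j+1}.
\]
So two points of $Z$ whose digits first differ at place $j$ are at distance at least $\e_j=\sigma\kappa_j/(j+1)$. These numbers decrease, and $\e_j=2^{-jc/\pi+o(j)}$. Give $Z^{2m-2}$ the measure under which all digits are independent and uniform. A set of diameter less than $\e_j$ has measure at most $2^{-(2m-2)(j-j_0)}$. The mass distribution principle \cite[Chapter 4]{F} yields $\dim\A(v)\ge(2m-2)\pi/c$. This proves (i) and the first part of (ii).

\emph{Step 3: measure zero for $c\ge\pi/D$.} Fix a past $u$, and let $B=B(u)$ and $\phi(\beta)=[y_\beta]$. It suffices to show that $\phi(B)$ is a null set in $\C^M$.

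The set $B$ is closed in $\T$. Indeed, if $\beta_i\in B$ and $\beta_i\to\beta$, then a weak limit point $y$ of the bounded sequence $y_{\beta_i}$ continues $u$. It satisfies $\|YW_J\|\le R$ for every arc $J$ centred at $\beta$. As $J$ shrinks, monotone convergence gives $\|Y\varrho_\beta\|\le R$.

Let $J$ be an arc of length $\delta\le1$ centred at $\tau\in B$. For $\beta\in B\cap J$, put
\[
E_{J,\beta}=(Y_\beta-Y_\tau)/O_J\in\HH_0^2,\qquad\mu(J)=\sup_{\beta\in B\cap J}|[E_{J,\beta}]| .
\]
Then $\|E_{J,\beta}\|\le2R$ and $\mu(J)\le2R$. The vector $\phi(\beta)-\phi(\tau)$ is the image of $[E_{J,\beta}]$ under a triangular matrix that depends only on $J$ and has the diagonal entries $e^{-\Lambda(\delta)}$. Its real Jacobian is $e^{-D\Lambda(\delta)}\le C\delta$. Hence the outer Lebesgue measure satisfies
\begin{equation}\label{vol}
\operatorname{vol}\phi(B\cap J)\le C\,\delta\,\mu(J)^D .
\end{equation}

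We claim that $\mu(J)\to0$ as $\delta\to0$ if $\tau$ is a density point of $B$. Fix $n\ge2$. For small $\delta$, every $\beta\in B\cap J$ is $\delta/n$-linked to $\tau$ within $J$, in at most $3n$ steps. Each step lies in an arc $J'\subset J$ of length $\delta/n$. So $E_{J,\beta}$ is a sum of at most $3n$ terms $(O_{J'}/O_J)E'$, where $E'\in\HH^2$ and $\|E'\|\le2R$. The function $\log(W_{J'}/W_J)$ is nonnegative on $\T$, and
\[
\int_J\log\frac{W_{J'}}{W_J}\,d\omega\ge\int_{\delta/(2n)}^{\delta/2}\log\varrho(t)\,dt-\delta\log\varrho(\delta/2)\ge c\log n-C .
\]
Consider the nonempty open set of points $z$ of the unit disc at which $(1-|z|^2)/|e^{-i\tau}-z|^2>4\pi/c$. For such $z$ and small $\delta$, the Poisson kernel of $z$ is at least $4\pi/c$ on all of $J$. The Poisson formula for $\log|O_{J'}/O_J|$ gives $|O_{J'}(z)/O_J(z)|\le Cn^{-2}$. Therefore
\[
\limsup_{\delta\to0}\ \sup_{\beta\in B\cap J}|E_{J,\beta}(z)|\le\frac{CR}{n\sqrt{1-|z|^2}} .
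\]
Since $n$ is arbitrary, the limit is zero. The functions $E_{J,\beta}$ form a normal family, and all their limit functions as $\delta\to0$ vanish on an open set. So they tend to zero locally uniformly in the disc, which proves the claim.

Let $0<\e<1$. By the Lebesgue density theorem and the Vitali covering theorem, almost all of $B$ is covered by disjoint arcs $J$ centred in $B$ with $\mu(J)\le\e$. The remaining null set is covered by arcs centred in $B$ of total length at most $\e$. By \eqref{vol}, $\operatorname{vol}\phi(B)\le C(2\pi\e^D+(2R)^D\e)$. Letting $\e\to0$ finishes the proof of (ii). $\Box$

\end{document}
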